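# How Two Neurons Control the Learned Features: A Short Proof of Feature Decomposition in a Two-Layer Model

Claude

*Autonomous unpublished manuscript*

## Abstract

One gradient step changes the features of a two-layer classifier by a nearly low-rank matrix. Yoo et al. (2026) formulate this as a Feature Decomposition theorem, which they approach by expanding the trained features in Hermite polynomials. We give a short proof that never expands the trained features. Since the neurons are exchangeable, it suffices to show that two columns of the remainder are nearly orthogonal, and this takes one mean and one variance. The only regularity required of the activation is Lipschitz continuity. The printed theorem is false if read literally. We prove all of its conclusions after making three normalizations explicit, and show by examples that none of them can be omitted.

## 1 Introduction

A classifier is often reused as a feature extractor for classes it has never seen. To understand when this works, one needs to know what training adds to the features of a new input. Yoo et al. (2026) study this question for a two-layer network after one gradient step. Their main result, Theorem 3.3, writes the trained feature matrix as a random part, plus a *spike component*, plus a remainder of smaller operator norm. Their analysis of clustering rests on this decomposition.

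Their proof splits the gradient into three matrices and approximates every Hadamard power of the update. It then bounds Hermite feature matrices degree by degree, using moment estimates for non-centered data, and sums three families of errors. However, each preactivation moves by only about $n^{-1/2}$, which suggests the following question.

> Can the decomposition be proved **without expanding the trained features**?

We show that it can. If a matrix $R$ has exchangeable columns $R_1,\dots,R_N$, then

$$
\mathbb E\|R\|^4\le \mathbb E\|R^\top R\|_F^2\le N\,\mathbb E\|R_1\|^4+N^2\,\mathbb E\langle R_1,R_2\rangle^2. \tag{1}
$$

The columns of our remainder have norm of order one. Hence $\|R\|=o_{\mathbb P}(\sqrt N)$ as soon as two columns are asymptotically orthogonal. The mean of a column identifies the spike, and the Poincaré inequality gives the orthogonality.

The statement itself needs three adjustments.

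1. **Data.** Sub-Gaussian tails alone do not suffice. We take inputs of norm close to $\sqrt d$, a common covariance for the training classes, and non-degenerate unseen data. The classes $\mathcal N(\mu,I)$ with bounded means qualify.
2. **Output scale.** The spike is built from the labels when the initial output is small. Otherwise it must be built from the residuals. We cover both cases.
3. **Degree.** Yoo et al. take $L=\log n$ in the statement and $L=O(\log n)$ in the proof. The constant matters: $\frac15\log n$ works, whereas $\log n$ fails for the shifted ReLU.

This paper contributes the following.

- We prove the decomposition (Section 3) with no gradient approximation theorem, no degree-by-degree norm bounds, and no Hermite moments of the data distribution.
- We remove the hypotheses on $\sigma''$, on $\sigma'''$, and on the decay of the Hermite coefficients.
- We give a counterexample for each adjustment (Section 4), and identify the extra term created by unequal class covariances.

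### 1.1 Related Works

**One-Step Feature Learning.** Ba et al. (2022) showed that the first gradient is nearly of rank one. Moniri et al. (2024) studied the resulting feature matrix for Gaussian inputs by Hermite expansion. Yoo et al. (2026) adapt both arguments to classification; see also the thesis of Yoo (2026). Demir and Dogan (2025) consider Gaussian mixtures. Spikes built from residuals appear in Dandi et al. (2024) and Sonthalia et al. (2025).

**Corrections to Polynomial Expansions.** Young et al. (2026a) use Wick products to decompose a fixed-degree truncation of the features for Gaussian inputs, allowing growing step sizes. They show that ordinary-power expansions can miss a term caused by a change in preactivation variance, which is related to our covariance term. They pass to the full activation under smoothness and spectral decay assumptions. We work with the full activation and non-Gaussian data, at a constant step size.

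**Origins of the Tools.** Inequality (1) is the fourth-moment trace bound behind the four-cycle criterion for quasi-randomness (Chung et al., 1989). Fixing the data and using concentration over the neurons follows Louart et al. (2018). Deleting neurons to gain independence is also standard, and is used in this setting by Young et al. (2026b). Our mean is a neural tangent kernel (Jacot et al., 2018), expanded as in El Karoui (2010). Such expansions are known to detect differences of covariances (Couillet and Benaych-Georges, 2016). Like Yoo et al., we control the Hermite tail of the initial features with an inequality of Rudelson type.

## 2 Problem Statement

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\odot$ for the entrywise product, and $A^{\circ k}$ for the entrywise power. Scalar functions act entrywise. The constants $c,C>0$ do not depend on $n$. Logarithms are natural, and w.h.p. means with probability $1-o(1)$. For a scalar, $\|Z\|_{\psi_2}=\inf\{B:\mathbb Ee^{Z^2/B^2}\le2\}$. For a vector, $\|x\|_{\psi_2}=\sup_{\|e\|=1}\|e^\top x\|_{\psi_2}$, with no centering. Throughout, $\xi\sim\mathcal N(0,1)$ and $H_k$ is the probabilists' Hermite polynomial.

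**Training and Unseen Data.** There is a fixed number $K\ge2$ of training classes, each with $m=n/K$ samples in $\mathbb R^d$. Class $i$ has mean $\mu_i$ and covariance $\Sigma_i$. For a pair $p=(i,i')$ with $i<i'$, the matrix $X_p\in\mathbb R^{2m\times d}$ lists class $i$ and then class $i'$. The label vector $y$ equals $1$ on the first half and $-1$ on the second. The unseen inputs are the rows $\tilde x_t$ of $\tilde X\in\mathbb R^{n\times d}$, and may have different laws. All samples are independent.

**Network Structure in the Proportional Regime.** The ratios $d/n$ and $N/n$ tend to positive constants. The columns $w_1,\dots,w_N$ of $W_0$ are uniform on $\mathbb S^{d-1}$, and the heads are $a_p\sim\mathcal N(0,I_N/N)$. These vectors are independent of each other and of the data.

**Optimization Problem.** Let $\alpha=\alpha_n\in(0,1]$ be the output scale. A gradient step of size $1/\alpha$ on $\frac1{2n}\sum_p\|y-\alpha\sigma(X_pW)a_p\|^2$ gives $W=W_0+G$, where

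$$
G=\frac1n\sum_pX_p^\top\big[r_pa_p^\top\odot\sigma'(X_pW_0)\big],\qquad r_p=y-\alpha\,\sigma(X_pW_0)a_p. \tag{2}
$$

The initial and trained features are $F_0=\sigma(\tilde XW_0)$ and $F=\sigma(\tilde XW)$.

Section 2 of Yoo et al. displays (2) with $\alpha=1$. Their Appendix E instead estimates the gradient of Ba et al. (2022), which is $N^{-1/2}$ times (2) with $\alpha=N^{-1/2}$. Ba et al. cancel this prefactor by a step of size $\sqrt N$, as one must to obtain a spike of order $\sqrt n$. We therefore allow every $\alpha$.

**Assumption 2.1 (Activation Function).** The function $\sigma$ is $\lambda$-Lipschitz, and $c_k=\mathbb E[\sigma(\xi)H_k(\xi)]/k!$ satisfies $c_0=0$ and $c_1>0$. Where $\sigma$ is not differentiable, $\sigma'$ is given a fixed value in $[-\lambda,\lambda]$.

**Assumption 2.2 (Sub-Gaussian Data).** Every training or unseen sample $x$ satisfies (a) $\|x\|_{\psi_2}\le C$ and (b) $\big\|\,\|x\|-\sqrt d\,\big\|_{\psi_2}\le C$.

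**Assumption 2.3 (Covariances).** (a) $\Sigma_1=\dots=\Sigma_K$. (b) $\mathbb E\tilde x_t\tilde x_t^\top\succeq cI$ for all $t$.

For example, the data assumptions hold for classes $\mu+z$ with $\|\mu\|=O(1)$ if $z$ has independent, standardized, uniformly sub-Gaussian coordinates. They also hold if $z$ is uniform on the sphere or the ball of radius $\sqrt d$ (Vershynin, 2018, Chapter 3).

## 3 Feature Decomposition

We first describe the change $F-F_0$, for arbitrary class covariances.

**Definition 3.1 (Spike Directions).** For $p=(i,i')$, define $\beta_p,\hat\beta_p\in\mathbb R^d$ and $\theta_p\in\mathbb R^n$ by

$$
\beta_p=\frac1nX_p^\top y,\qquad \hat\beta_p=\frac1nX_p^\top r_p,\qquad (\theta_p)_t=\frac{\tilde x_t^\top(\Sigma_i-\Sigma_{i'})\tilde x_t}{Kd}.
$$

**Theorem 3.2 (Low-Rank Increment).** *Under Assumptions 2.1 and 2.2, let $h_p=c_1^2\tilde X\hat\beta_p+4c_2^2\theta_p$. Then*

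$$
\Big\|F-F_0-\sum_ph_pa_p^\top\Big\|=o_{\mathbb P}(\sqrt n).
$$

Appendix B proves this by means of (1). With a common covariance, $\theta_p$ vanishes and the increment is the linear term of the spike component. It remains to truncate $F_0$ and to check the sizes of the two parts.

**Theorem 3.3 (Feature Decomposition).** *Suppose Assumptions 2.1–2.3 hold. Fix $0<\kappa\le1/5$, and set $L=\lfloor\kappa\log n\rfloor$ and*

$$
F_{0,L}=\sum_{k=1}^Lc_kH_k(\tilde XW_0),\qquad S=\tilde X\sum_p\beta_pa_p^\top,\qquad s_L=\sum_{k=1}^Lc_1^kc_kS^{\circ k}.
$$

*If $\alpha\to0$, then $F=F_{0,L}+s_L+\Delta$, where w.h.p.*

$$
\|F_{0,L}\|=\Theta(\sqrt n),\qquad \|s_L\|=\Omega(\sqrt n),\qquad \|\Delta\|=o(\sqrt n).
$$

*For arbitrary $\alpha\in(0,1]$, the same holds with $\hat\beta_p$ in place of $\beta_p$.*

The proof is in Appendix C.

## 4 Analysis of the Hypotheses

Each example below satisfies the printed assumptions of Yoo et al. and violates their conclusion. We take $K=2$ and $n=d=N$, and let $E$ be a diagonal sign matrix of trace zero. Unless stated otherwise, $\sigma(z)=\max(z,0)-1/\sqrt{2\pi}$, all samples are $\mathcal N(0,I)$, $\alpha=N^{-1/2}$, $L=\lfloor\frac15\log n\rfloor$, and $s_L$ is built from $\beta_p$.

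**Proposition 4.1 (Counterexamples).** *The following hold w.h.p.*

1. *(Input scale.) If the unseen law is $\mathcal N(0,4I)$, then $\|F_{0,L}+\Delta\|\ge cn$.*
2. *(Unequal covariances.) If the classes are $\mathcal N(0,I\pm E/2)$ and the unseen law is $\mathcal N(0,I+E/2)$, then $\|\Delta\|\ge c\sqrt n$.*
3. *(Degeneracy.) If both classes are $\mathcal N(0,I+E)$ and the unseen law is $\mathcal N(0,I-E)$, then $s_L=0$.*
4. *(Output scale.) If $\alpha=1$ and $\sigma(z)=z$, then $\|\Delta\|\ge c\sqrt n$.*
5. *(Degree.) If $L=\lfloor\log n\rfloor$ and the unseen law is uniform on $\sqrt d\,\mathbb S^{d-1}$, then $\|F_{0,L}\|\ge n^{0.9}$.*

These are verified in Appendix D. They play no role in the proofs of the theorems.

## 5 Conclusion

Exchangeability reduces the feature decomposition to a computation with two neurons. The same computation shows where the spike comes from. The constant term of the derivative kernel produces $\tilde X\hat\beta_p$, and its linear term cancels between balanced classes of equal covariance.

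### 5.1 Limitations and Future Works

Our proof gives no rate for $\|\Delta\|/\sqrt n$, and we have not optimized the constant $1/5$. Like the proof of Yoo et al., it keeps the number of classes and the norms of the means bounded. In this regime $s_L$ and $F_{0,L}$ have the same order. Making the spike dominant requires a larger step or larger means, and would call for a quantitative use of (1).

## A Additional Notations

We write $Z=O_*(b)$ if $(\mathbb E\|Z\|^q)^{1/q}=O(b)$ for every fixed $q\geq1$, and define $o_*(b)$ likewise. Order symbols for vectors and matrices refer to their norms. All estimates are uniform in sample and neuron indices. By Hölder's inequality, these bounds can be added and multiplied. We also use three rules.

- **(R1)** If $\|x\|_{\psi_2}\le C$ and $x$ is independent of $z=O_*(b)$, then $x^\top z=O_*(b)$. (Condition on $z$.)
- **(R2)** A variable that is both $O_*(1)$ and $o_{\mathbb P}(1)$ is $o_*(1)$. (Use uniform integrability.)
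- **(R3)** The maximum of polynomially many $O_*(1)$ variables is $O_*(n^\delta)$ for each $\delta>0$. (Bound a high power of the maximum by the sum of the powers.)

Realize $w_j=g_j/\|g_j\|$ with independent $g_j\sim\mathcal N(0,I_d)$, and let $\Gamma=[g_1,\dots,g_N]$. Write each sample as $x=\|x\|u$ with $\|u\|=1$. The matrices $U_p$ and $\tilde U$ have these unit vectors as rows.

Let $\varphi$ be the density of $\xi$, and $\|f\|_\varphi^2=\mathbb Ef(\xi)^2$. Gaussian integration by parts gives $\sigma'=\sum_kkc_kH_{k-1}$ in $L^2(\varphi)$. Hence

$$
\mathbb E\sigma'(\xi)=c_1,\qquad \mathbb E\,\xi\sigma'(\xi)=2c_2,\qquad \sum_kk\,k!\,c_k^2\le\lambda^2. \tag{3}
$$

The standard Facts E.1–E.5 are stated in Appendix E.

## B Proof of Theorem 3.2

We use two routine lemmas, which are proved in Section B.1.

**Lemma B.1 (Orders of Magnitude).** *Let $(X,U)$ be $(X_p,U_p)$ or $(\tilde X,\tilde U)$.*

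- *(a) $X=O_*(\sqrt n)$ and $U=O_*(1)$. The entries of $XW_0-U\Gamma$ are $O_*(n^{-1/2})$.*
- *(b) $\sigma(XW_0)=O_*(\sqrt n)$, and $c\sqrt n\le\|F_0\|\le C\sqrt n$ w.h.p.*
- *(c) The entries of $(r_p-y)/\alpha$, $\tilde X\beta_p$, $\tilde X\hat\beta_p$ and $\theta_p$ are $O_*(1)$. Those of $a_p$ and $\tilde XG$ are $O_*(n^{-1/2})$.*
- *(d) If $z=O_*(\sqrt n)$ depends only on the data, then $\frac1nz^\top(r_p-y)=O_*(n^{-1/2})$.*

Let $D(z,\tau)=(\sigma(z+\tau)-\sigma(z))/\tau$, with $D(z,0)=\sigma'(z)$. Set $\varepsilon=n^{-1/8}$ and $\psi(z)=D(z,\varepsilon)$. Then $|D|\le\lambda$, the function $\psi$ is $2\lambda n^{1/8}$-Lipschitz, and $\psi\to\sigma'$ almost everywhere.

**Lemma B.2 (Smoothed Slope).** *For any sample $x$ and any random $\tau=O_*(n^{-1/2})$,*

$$
D(x^\top w_j,\tau)=\psi(u^\top g_j)+o_*(1).
$$

*Proof of Theorem 3.2.* Let $R=F-F_0-\sum_ph_pa_p^\top$. Permuting the neurons leaves $r_p$ and $h_p$ unchanged, so the columns of $R$ are exchangeable. Each column is $O_*(1)$ by Lemma B.1(c). By (1) and (R2), it suffices to prove

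$$
\langle R_1,R_2\rangle=o_{\mathbb P}(1). \tag{4}
$$

**Isolating two neurons.** Let $r_p^\circ=y-\alpha\sum_{j\ge3}a_{pj}\sigma(X_pw_j)$. The entries of $r_p-r_p^\circ$ are $O_*(n^{-1/2})$. For $g\in\mathbb R^d$, define

$$
b_p(g)=\frac1nX_p^\top\big(r_p^\circ\odot\psi(U_pg)\big),\qquad v_p(g)=\psi(\tilde Ug)\odot\tilde Xb_p(g).
$$

These random functions are independent of $(g_1,g_2)$. Their suprema over $g$ are $O_*(1)$ and $O_*(\sqrt n)$ in norm, respectively.

Let $j\in\{1,2\}$. By (2) and Lemma B.2 with $\tau=0$, the $j$-th column of $G$ is $G_j=\sum_pa_{pj}b_p(g_j)+o_*(n^{-1/2})$. Applying the lemma again with $\tau=\tilde x_t^\top G_j$ gives

$$
(F-F_0)_j=D(\tilde Xw_j,\tilde XG_j)\odot\tilde XG_j=\sum_pa_{pj}v_p(g_j)+o_*(1). \tag{5}
$$

**The mean.** Let $\mathbb E_g$ average over $g\sim\mathcal N(0,I_d)$ with everything else fixed. For the rows $x_s$ of $X_p$, put

$$
\rho_{ts}=\tilde u_t^\top u_s=O_*(n^{-1/2}),\qquad Q_{ts}=(\tilde x_t^\top x_s)^2/d=O_*(1).
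$$

Both bounds follow from (R1). By Fact E.3,

$$
\big|\mathbb E_g[\psi(\tilde u_t^\top g)\psi(u_s^\top g)]-\nu_0^2-\nu_1^2\rho_{ts}\big|\le\lambda^2\rho_{ts}^2,
$$

where $\nu_0=\mathbb E\psi(\xi)\to c_1$ and $\nu_1=\mathbb E\,\xi\psi(\xi)\to2c_2$ by (3). Since $\|\tilde x_t\|\|x_s\|/d=1+O_*(n^{-1/2})$, we have

$$
(\tilde x_t^\top x_s)\rho_{ts}=Q_{ts}+O_*(n^{-1/2}),\qquad (\tilde x_t^\top x_s)\rho_{ts}^2=O_*(n^{-1/2}).
$$

Summing over $s$ with the weights $(r_p^\circ)_s/n$ gives

$$
\mathbb E_gv_p=\nu_0^2\,\frac1n\tilde XX_p^\top r_p^\circ+\nu_1^2\,\frac1nQr_p^\circ+O_*(1).
$$

The matrices $\tilde XX_p^\top/n$ and $Q/n$ are $O_*(1)$, the latter by its Frobenius norm. We may therefore replace $r_p^\circ$ by $r_p$, and the first term becomes $\nu_0^2\tilde X\hat\beta_p$. Lemma B.1(d), applied to each row of $Q$, gives $Qr_p/n=Qy/n+O_*(1)$.

Given $\tilde x_t$, the entry $(Qy/n)_t$ is a sum of independent terms. Its conditional variance is $O_*(1/n)$, and its conditional mean is

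$$
(\theta_p)_t+\frac{(\mu_i^\top\tilde x_t)^2-(\mu_{i'}^\top\tilde x_t)^2}{Kd}=(\theta_p)_t+O_*(1/n).
$$

Thus $\mathbb E_gv_p=h_p+o_{\mathbb P}(\sqrt n)$. With $\bar v_p=v_p-\mathbb E_gv_p$, equation (5) becomes

$$
R_j=\sum_pa_{pj}\bar v_p(g_j)+o_{\mathbb P}(1),\qquad j=1,2. \tag{6}
$$

**The variance.** The function $v_p$ is Lipschitz. By the product rule, its Jacobian $J_p$ satisfies, almost everywhere,

$$
\|J_p(g)\|\le2\lambda n^{1/8}\Big(\|\tilde Xb_p(g)\|_\infty\|\tilde U\|+\frac\lambda n\|\tilde X\|\|X_p\|\|r_p^\circ\|_\infty\|U_p\|\Big).
$$

The entries of $r_p^\circ$ are $O_*(1)$, and so are those of $\tilde Xb_p(g_1)$ by (R1). Hence $J_p(g_1)=O_*(n^{1/4})$ by (R3). For any pair $p'$, the vector $\bar v_{p'}(g_2)$ does not depend on $g_1$. The Poincaré inequality in $g_1$ (Fact E.1) therefore gives

$$
\mathbb E\langle\bar v_p(g_1),\bar v_{p'}(g_2)\rangle^2\le2\,\mathbb E\big[\|J_p(g_1)\|^2\|\bar v_{p'}(g_2)\|^2\big]=O(n^{3/2}).
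$$

Since $a_{p1}a_{p'2}=O_*(1/n)$, the two sums in (6) have inner product $O_{\mathbb P}(n^{-1/4})$. Each sum is $O_*(1)$, so (4) follows. ∎

### B.1 Proofs of Lemmas B.1 and B.2

*Proof of Lemma B.1.* (a) Since $\|x-\sqrt d\,u\|=\big|\|x\|-\sqrt d\big|$, Assumption 2.2 gives $\|\sqrt d\,u\|_{\psi_2}\le C$. Fact E.2 now bounds $X$ and $U$. Moreover,

$$
x^\top w_j-u^\top g_j=(\|x\|-\|g_j\|)\,u^\top w_j=O_*(n^{-1/2}).
$$

(b) Let $e$ and $e'$ list the numbers $\|x_s\|-\sqrt d$ and $\|g_j\|-\sqrt d$. The last identity gives

$$
\|\sigma(XW_0)-\sigma(U\Gamma)\|_F\le\lambda\|U\|\|W_0\|(\|e\|+\|e'\|).
$$

Fact E.2 applies to each of $\sqrt d\,U$, $\sqrt d\,W_0^\top$, $e$ and $e'$. Given $U$, it also applies to $\sigma(U\Gamma)^\top$. Indeed, the rows of this matrix are independent, are centered because $c_0=0$, and have $\psi_2$-norm at most $C\|U\|$ by Fact E.1. This proves both upper bounds.

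Given $\tilde U$, the variable $\|\sigma(\tilde Ug_1)\|$ has second moment $n\|\sigma\|_\varphi^2\ge nc_1^2$ and variance at most $2\lambda^2\|\tilde U\|^2$. By (a), the first column of $F_0$ therefore has norm at least $c_1\sqrt n-O_{\mathbb P}(1)$.

(c) Each row of $\sigma(X_pW_0)$ is $O_*(\sqrt n)$, so (R1) for $\sqrt Na_p$ bounds the entries of $(r_p-y)/\alpha$. It follows that $\beta_p,\hat\beta_p=O_*(1)$ and $G_j=O_*(n^{-1/2})$. Now apply (R1) for $\tilde x_t$. Finally, Assumption 2.2(a) bounds $\|\mu_i\|$ and $\|\Sigma_i\|$, which handles $\theta_p$.

(d) Apply (R1) to $\sqrt Na_p$ and the vector $\sigma(X_pW_0)^\top z=O_*(n)$. ∎

*Proof of Lemma B.2.* The function $\omega_n(z)=\sup_{|\tau|\le\varepsilon}|D(z,\tau)-\psi(z)|$ is at most $2\lambda$ and tends to zero wherever $\sigma$ is differentiable. By Fact E.5 and dominated convergence,

$$
\mathbb E\omega_n(x^\top w_j)\le2\,\mathbb E\omega_n(\xi)+o(1)\to0.
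$$

Since $|\tau|\le\varepsilon$ w.h.p., (R2) gives $D(x^\top w_j,\tau)=\psi(x^\top w_j)+o_*(1)$. By Lemma B.1(a), replacing $x^\top w_j$ by $u^\top g_j$ inside $\psi$ costs $O_*(n^{-3/8})$. ∎

## C Proof of Theorem 3.3

The next two lemmas hold under Assumptions 2.1 and 2.2.

**Lemma C.1 (Truncation).** *If $L=\lfloor\kappa\log n\rfloor$ with fixed $0<\kappa\le1/5$, then $F_0-F_{0,L}=o_{\mathbb P}(\sqrt n)$.*

**Lemma C.2 (Size of the Spike).** *Let $S$ be built from either $\beta_p$ or $\hat\beta_p$. For every $L\ge1$, we have $s_L=c_1^2S+O_{\mathbb P}(1)$. Under Assumption 2.3(b), also $\|S\|\ge c\sqrt n$ w.h.p.*

*Proof of Theorem 3.3.* Write

$$
\Delta=(F-F_0-c_1^2S)+(F_0-F_{0,L})+(c_1^2S-s_L).
$$

Assumption 2.3(a) gives $\theta_p=0$. If $S$ is built from $\hat\beta_p$, the first term is $o_{\mathbb P}(\sqrt n)$ by Theorem 3.2. Using $\beta_p$ instead changes $S$ by $O_*(\alpha\sqrt n)$, which is negligible when $\alpha\to0$. Lemmas C.1 and C.2 bound the other two terms. Together with Lemma B.1(b), they also give the orders of $F_{0,L}$ and $s_L$. ∎

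### C.1 Proofs of Lemmas C.1 and C.2

*Proof of Lemma C.1.* Let $\sigma_L=\sum_{k=1}^Lc_kH_k$ and $f=\sigma-\sigma_L$. By (3),

$$
\mathbb Ef(\xi)=0,\qquad \|f'\|_\varphi=o(1),\qquad \|f\|_\varphi^2\le\|f'\|_\varphi^2/L=o(1/\log n). \tag{7}
$$

Put $T=3\sqrt{\log n}$ and $\delta_t=(1+|\|\tilde x_t\|-\sqrt d|)/\sqrt d$. W.h.p., $\|\tilde X\|\le C\sqrt n$ and $\sum_t\delta_t^2\le C$ by Fact E.2, and every row satisfies the hypothesis of Fact E.5. Fix such an $\tilde X$.

**Clipping.** Let $P$ be a polynomial of degree at most $L$. The Cauchy–Schwarz inequality and Fact E.3 with $\rho=e^{-4}$ give, for $|z|\le T$,

$$
P(z)^2\le\|P\|_\varphi^2\sum_{k\le L}\frac{H_k(z)^2}{k!}\le C\|P\|_\varphi^2\,\rho^{-L}e^{\rho T^2}\le Cn^{0.97}\|P\|_\varphi^2.
$$

Let $\bar f$ be the continuous function that equals $f$ on $[-T,T]$ and is constant on each side of this interval. Taking $P=\sigma_L$ and $P=\sigma_L'$ shows that $|\bar f|,|\bar f'|\le Cn^{0.49}$. Put $V(w)=\bar f(\tilde Xw)$. By Fact E.5 and a union bound, the columns of $F_0-F_{0,L}$ equal $V(w_1),\dots,V(w_N)$ w.h.p.

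**Second moments.** For uniform $w$, Fact E.5 and (7) give

$$
|\mathbb EV_t|\le C(\delta_t\|f\|_\varphi+n^{-2}),\qquad \mathbb EV_t^2=o(1/\log n),\qquad \mathbb E\bar f'(\tilde x_t^\top w)^2=o(1).
$$

The first bound uses $|\int_{-T}^Tf\varphi|=|\int_{|z|>T}f\varphi|\le n^{-2}\|f\|_\varphi$. It implies $\|\mathbb EV\|=o(1)$. For a unit vector $e$, the Poincaré inequality gives

$$
\operatorname{Var}(e^\top V)\le\frac{2\|\tilde X\|^2}{d}\sum_te_t^2\,\mathbb E\bar f'(\tilde x_t^\top w)^2=o(1).
$$

Hence $\|\mathbb EVV^\top\|=o(1)$. Also, $\|V(w)\|$ is a $Cn^{0.49}$-Lipschitz function of $\sqrt d\,w$. By Fact E.1 and (R3),

$$
\mathbb E\max_j\|V(w_j)\|^2\le2\,\mathbb E\|V\|^2+O(n^{0.99})=o(n/\log n).
$$

Fact E.4 now yields $\mathbb E\|[V(w_1),\dots,V(w_N)]\|^2=o(n)$. ∎

*Proof of Lemma C.2.* The entries of $S$ are $O_*(n^{-1/2})$, so $c_1\max_{t,j}|S_{tj}|\le1/2$ w.h.p. Since $|c_k|\le\lambda$, summing a geometric series on this event gives

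$$
\|s_L-c_1^2S\|_F\le C\|S^{\circ2}\|_F=O_*(1).
$$

For the lower bound, fix $p$. We have $\operatorname{tr}\Sigma_i=(1+o(1))d$, so $\mathbb E\|\beta_p\|^2\ge m\operatorname{tr}(\Sigma_i)/n^2\ge c$. Deleting one summand of $\beta_p$ changes $\|\beta_p\|^2$ by $O_*(1/n)$, by (R1). The Efron–Stein inequality (Fact E.1) then gives $\operatorname{Var}\|\beta_p\|^2=O(1/n)$, so $\|\beta_p\|\ge c$ w.h.p. Lemma B.1(d) with $z=X_p\beta_p$ gives $\beta_p^\top\hat\beta_p=\|\beta_p\|^2+o_{\mathbb P}(1)$. Hence $\|\hat\beta_p\|\ge c$ w.h.p. as well.

Let $b$ be whichever of these two vectors is used in $S$. Given $b$, the variables $(\tilde x_t^\top b)^2/\|b\|^2$ are independent, with means at least $c$ and bounded variances. Thus $\|\tilde Xb\|\ge c\sqrt n$ w.h.p. Finally, $a_{p'}^\top a_p=\mathbf 1_{p=p'}+O_*(n^{-1/2})$, so $Sa_p=\tilde Xb+O_*(1)$ and $\|a_p\|=1+o_{\mathbb P}(1)$. ∎

## D Proof of Proposition 4.1

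There is only one pair of classes, so we omit $p$.

**1. Input scale.** Given $W_0$, the rows of $F_0$ are independent. Each entry has mean $\mathbb E\sigma(2\xi)=1/\sqrt{2\pi}$ and bounded variance. The average entry therefore tends to $1/\sqrt{2\pi}$ in probability, which forces $\|F_0\|\ge cn$. Lemma B.1(c) and the first part of Lemma C.2 do not use Assumption 2.2(b), so $F-F_0$ and $s_L$ are still $O_{\mathbb P}(\sqrt n)$. The claim follows from $F_{0,L}+\Delta=F-s_L$.

**2. Unequal covariances.** Here $\theta_t=\tilde x_t^\top E\tilde x_t/(2d)=1/4+o_*(1)$. Theorem 3.2 and Lemmas C.1 and C.2 give $\Delta=c_2^2\mathbf 1a^\top+o_{\mathbb P}(\sqrt n)$, where $c_2=\varphi(0)/2\ne0$.

**3. Degeneracy.** The training and unseen samples lie in orthogonal subspaces, so $\tilde X\beta=0$.

**4. Output scale.** With $z=W_0a$, we have exactly $\Delta=-\tilde X(X^\top Xz/n)a^\top$. Both $\|a\|$ and $\|z\|$ tend to $1$ in probability, and

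$$
\|X^\top Xz/n\|\ge\frac{\|Xz\|^2}{n\|z\|}=1+o_{\mathbb P}(1).
$$

Since $\tilde X$ is an independent Gaussian matrix, $\|\Delta\|\ge(1-o_{\mathbb P}(1))\sqrt n$.

**5. Degree.** We show that a single entry is large. Integration by parts gives $k!c_k=\varphi(0)H_{k-2}(0)$ for $k\ge2$. Hence

$$
\sigma_L''(z)=\varphi(0)\sum_{k\le L-2}\frac{H_k(0)H_k(z)}{k!},\qquad \sigma_L''(0)\ge\varphi(0).
$$

By the Christoffel–Darboux formula, $z\sigma_L''(z)$ is a multiple of $H_\ell(z)$, where $\ell$ is the odd number in $\{L-2,L-1\}$. Thus $Y(z)=e^{-z^2/4}z\sigma_L''(z)$ solves

$$
Y''+AY=0,\qquad A(z)=\ell+\tfrac12-\tfrac{z^2}4.
$$

We use Sonin's classical argument (Szegő, 1975). Let $z_0=1.9\sqrt{\log n}$. For large $n$, we have $A\ge1$ on $[0,z_0]$, and there $(Y^2+Y'^2/A)'=-A'Y'^2/A^2\ge0$. So $Y^2+Y'^2/A$ is at least $\varphi(0)^2/L$ at $z_0$, as it is at $0$. Since $e^{z_0^2/4}=n^{0.9025}$,

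$$
|\sigma_L''(z_0)|+|\sigma_L'''(z_0)|\ge n^{0.9025-o(1)}.
$$

Markov's polynomial inequality states that $\max|P'|\le(L^2/z_0)\max|P|$ on $[-z_0,z_0]$ when $\deg P\le L$. Repeated use gives $\max_{[-z_0,z_0]}|\sigma_L|\ge2n^{0.9}$. One more use shows that $|\sigma_L|\ge n^{0.9}$ on a subinterval of length $L^{-2}$.

By Fact E.5, each entry of $\tilde XW_0$ lies in this subinterval with probability at least $n^{-1.805-o(1)}$. The $n^2$ entries are pairwise independent by rotation invariance. Chebyshev's inequality shows that w.h.p. one of them lies there. ∎

## E Supplementary Lemmas

**Fact E.1 (Concentration and Variance Bounds; Ledoux, 2001; Boucheron et al., 2013).** Let $z$ be standard Gaussian in $\mathbb R^d$ or uniform on $\sqrt d\,\mathbb S^{d-1}$, with $d\ge2$. For Lipschitz $f$,

$$
\|f(z)-\mathbb Ef(z)\|_{\psi_2}\le C\operatorname{Lip}(f),\qquad \operatorname{Var}f(z)\le2\,\mathbb E\|\nabla f(z)\|^2\quad\text{(Poincaré)}.
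$$

If $Z$ is a function of independent variables and $Z_s$ is any function of all but the $s$-th, then $\operatorname{Var}Z\le\sum_s\mathbb E(Z-Z_s)^2$ (Efron–Stein).

**Fact E.2 (Sub-Gaussian Rows).** Let $M$ have dimensions $O(n)$ and independent rows of $\psi_2$-norm at most $B$. Then $M=O_*(B\sqrt n)$, and $\|M\|\le CB\sqrt n$ w.h.p.

*Proof.* For each unit vector $e$, $\mathbb E\exp(\|Me\|^2/B^2)\le2^{Cn}$. Summing over a $1/2$-net of size $5^{Cn}$ gives $\mathbb E\exp(\|M\|^2/(4B^2))\le10^{Cn}$. Markov's inequality gives both claims. ∎

**Fact E.3 (Mehler's Formulas; Szegő, 1975).** For jointly Gaussian standard variables $\xi,\xi'$ with correlation $\rho$, and $f\in L^2(\varphi)$,

$$
\mathbb Ef(\xi)f(\xi')=\sum_{k\ge0}\rho^k\frac{(\mathbb Ef(\xi)H_k(\xi))^2}{k!}.
$$

For $0<\rho<1$,

$$
\sum_{k\ge0}\rho^k\frac{H_k(z)^2}{k!}=\frac{e^{\rho z^2/(1+\rho)}}{\sqrt{1-\rho^2}}.
$$

**Fact E.4 (Rudelson's Inequality; Tropp, 2016, Theorem 5.1(1)).** For i.i.d. vectors $V_1,\dots,V_N\in\mathbb R^n$ with $n\ge2$,

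$$
\mathbb E\|[V_1,\dots,V_N]\|^2\le2N\|\mathbb EV_1V_1^\top\|+C\log n\;\mathbb E\max_j\|V_j\|^2.
$$

**Fact E.5 (Marginals of the Sphere).** Let $w$ be uniform on $\mathbb S^{d-1}$, and fix $x$ with $|\|x\|-\sqrt d|\le\log n$. Put $\delta=(1+|\|x\|-\sqrt d|)/\sqrt d$ and $T=3\sqrt{\log n}$. For large $n$, we have $\mathbb P(|x^\top w|>T)\le n^{-4}$, and the density of $x^\top w$ on $[-T,T]$ is

$$
\varphi(z)\big(1+O(\delta(1+z^2))\big)\le2\varphi(z).
$$

Under Assumption 2.2, each sample satisfies the hypothesis on $x$ with probability $1-o(1/n)$.

*Proof.* The tail estimate follows from the cap bound $\mathbb P(|u^\top w|>s)\le2e^{-ds^2/2}$ for unit $u$ (Ball, 1997, Lemma 2.2). The exact density is

$$
\frac{k_d}{\|x\|}\Big(1-\frac{z^2}{\|x\|^2}\Big)_+^{(d-3)/2},
$$

where $k_d=\sqrt{d/(2\pi)}\,(1+O(1/d))$ by Stirling's formula. On $[-T,T]$, its logarithm is $\log\varphi(z)+O(\delta(1+z^2))$, and $\delta T^2\to0$. The last claim is the tail bound given by Assumption 2.2(b). ∎
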